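# One slot at a time: a short proof of the leave-one-out certificate

Claude

*Autonomous unpublished manuscript*

## Abstract

An interpolated conformal map may keep only some of its knots, move them, and choose both by looking at the data. The leave-one-out certificate bounds its calibration error for exchangeable input, provided the construction ignores the order of the calibration values and keeps each knot within a stated number of ranks of its nominal position. The known bound has four terms: cell width, rank displacement, one extra rank, and tie mass. We prove it by comparing each held-out output with its own rank cell. The proof uses one pair of inequalities and one uniform variable, and it removes the last two terms under the same hypotheses. An example shows that the remaining bound is sharp.

## 1 Introduction

Hold out one of $N$ exchangeable values and break ties at random. Its rank is exactly uniform. A forecaster who wants a density replaces the rank by an increasing map through a few knots, and the output is then only nearly uniform. The question is how nearly.

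A recent paper on conformal prediction in a grammar of distributional transforms gives an answer. We call it the grammar paper and prefix its statement numbers with G. It labels no result a theorem. We take its main theorem to be Proposition G8, the leave-one-out certificate, which completes its sequence of calibration bounds and allows data-dependent grids, displaced knots and ties together.

That proposition concerns the probability-scale output $U$, given the multiset $M$ of all $N$ values. Under hypotheses restated in Sections 2 and 3, it says that

$$
\sup_{u\in(0,1)}\bigl|\Pr\{U\le u\mid M\}-u\bigr|\;\le\;B(M):=\Delta^*+\frac{e^*+1}{N}+\frac{b^*-1}{N}. \tag{1}
$$

Here $\Delta^*$ and $e^*$ are the largest cell width and rank displacement among the $N$ leave-one-out maps, and $b^*$ is the size of the largest tie block. The unconditional error is then at most $\mathbb E[B(M)]$.

The original proof, the only earlier one we know, fixes a level $u$ and counts the slots whose output is at most $u$. It brackets $u$ in each slot's grid, takes an envelope of the $N$ brackets, and pulls the level back through each map. It then converts each slot's order statistics into those of the full sample and counts values below the resulting thresholds. The conversion costs the extra rank in (1), and the count costs the tie term.

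We fix a slot instead of a level. The output at the $s$-th smallest value is close to every point of the cell $[(s-1)/N,\,s/N]$. A uniform point of a uniformly chosen cell is uniform on the unit interval, and that finishes the proof. There is no envelope, no conversion of knots between samples, and no count of tied values. The bound comes out as $\Delta^*+e^*/N$.

Sections 2 and 3 contain the whole proof, which uses no outside result. Section 4 adds sharpness and an extension, and Section 5 credits the ingredients.

## 2 One map, one cell

Let $N=n+1$, and let $y_{(1)}\le\dots\le y_{(n)}$ be the calibration values, ties allowed. Put $y_{(i)}=-\infty$ for $i\le0$ and $y_{(i)}=+\infty$ for $i\ge N$. Let $m:\mathbb R\to\mathbb R$ be strictly increasing, and write $F=\Phi\circ m$, where $\Phi$ is the standard Gaussian distribution function.

The map has integer *retained ranks* $0=r_0<r_1<\dots<r_K<r_{K+1}=N$ and *knots* $w_1,\dots,w_K$ with $F(w_j)=r_j/N$. Put $w_0=-\infty$ and $w_{K+1}=+\infty$. The map satisfies the *bracketing contract*, with width $\Delta$ and integer displacement $e\ge0$, if

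$$
\frac{r_{j+1}-r_j}{N}\le\Delta\quad(0\le j\le K),\qquad
y_{(r_j-e)}\le w_j\le y_{(r_j+e)}\quad(0\le j\le K+1). \tag{2}
$$

The two infinite knots meet their brackets automatically. This is the grammar paper's hypothesis, with out-of-range indices read in the most permissive way. Interpolation and tails are unrestricted. Call $\delta=\Delta+e/N$ the *budget* of the map.

**Lemma 1 (The output stays near its rank cell).** *Assume (2). If $x\in\mathbb R$ and $s\in\{1,\dots,N\}$ satisfy $y_{(s-1)}\le x\le y_{(s)}$, then $|F(x)-v|\le\delta$ for every $v\in[(s-1)/N,\,s/N]$.*

*Proof.* Let $r_i/N$ be the nearest retained level strictly below $F(x)$, and $r_j/N$ the nearest strictly above. Both exist because $0<F(x)<1$, and each is within $\Delta$ of $F(x)$. Monotonicity gives $w_i<x<w_j$, so

$$
y_{(r_i-e)}\le w_i<x\le y_{(s)},\qquad y_{(s-1)}\le x<w_j\le y_{(r_j+e)}.
$$

A strictly smaller order statistic has a strictly smaller index. Hence $r_i-e\le s-1$ and $s\le r_j+e$, and therefore

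$$
F(x)-\delta\;\le\;\frac{r_i-e}{N}\;\le\;v\;\le\;\frac{r_j+e}{N}\;\le\;F(x)+\delta. \qquad\square
$$

Choosing both levels strictly is what handles ties. A weak inequality between order statistics need not order their indices, but a strict one always does.

## 3 The certificate

From here on, all maps and budgets are taken to be measurable in the data.

**Proposition 2 (Width and displacement suffice).** *Let $Y_1,\dots,Y_N$ be exchangeable, ties allowed, with multiset $M$. Let the map depend on its $n$ calibration values only through their multiset. For each slot $s$, let $F_s=\Phi\circ m_s$ be built from the other $n$ values, and suppose it satisfies (2) with width $\Delta_s$ and displacement $e_s$. Let $U$ be the output of the held-out slot's map at the held-out value, and put $\delta^*=\max_s(\Delta_s+e_s/N)$. Then, almost surely,*

$$
\sup_{u\in(0,1)}\bigl|\Pr\{U\le u\mid M\}-u\bigr|\le\delta^*, \tag{3}
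$$

*and unconditionally $\sup_u|\Pr\{U\le u\}-u|\le\mathbb E[\delta^*]$.*

*Proof.* Condition on $M$ and number the slots so that their values are $x_1\le\dots\le x_N$. By exchangeability, $U$ has the law of $F_S(x_S)$ with $S$ uniform on $\{1,\dots,N\}$. We may therefore take $U=F_S(x_S)$ and $S=\lceil NV\rceil$, with $V$ uniform on $(0,1)$.

Once $x_S$ is removed, it lies between order statistics $S-1$ and $S$ of the remaining values. Also $V\in[(S-1)/N,\,S/N]$. Lemma 1 gives $|U-V|\le\delta^*$. So for every $u\in(0,1)$,

$$
u-\delta^*\le\Pr\{V\le u-\delta^*\mid M\}\le\Pr\{U\le u\mid M\}\le\Pr\{V\le u+\delta^*\mid M\}\le u+\delta^*.
$$

This is (3). Averaging over $M$ gives the unconditional bound. $\square$

Since

$$
\delta^*\le\Delta^*+\frac{e^*}{N}=B(M)-\frac{b^*}{N},
$$

we obtain (1), together with the unconditional bounds $\mathbb E[B(M)]\le\operatorname{ess\,sup}B(M)$. This proves Proposition G8 in full. The new bound is strictly smaller for every multiset.

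**Remark 3 (Ties are already in the budget).** Tied slots share one map and one output. Lemma 1 places all $b^*$ cells of the largest tie block within $\delta^*$ of that output, so $\delta^*\ge b^*/(2N)$. Heavy ties thus force a wide cell or a large displacement. They do harm calibration, but the contract has already accounted for the harm.

## 4 What else the argument gives

Nothing in this section is needed for the certificate. The first statement shows that the sum of the two remaining terms cannot be lowered in general.

**Proposition 4 (The bound is sharp).** *Let $D\ge1$ and $e\ge0$ be integers with $D+e<n$, and let $0<\varepsilon<D/N$. There is an instance of Proposition 2, with width $D/N$ and displacement $e$ in every slot, for which*

$$
\Pr\{U\le\varepsilon\}-\varepsilon\;\ge\;\frac{D+e}{N}-\varepsilon.
$$

*Proof.* Let the data be a uniformly random permutation of $1,\dots,N$. Retain the ranks $D,D+1,\dots,n$. When $r+e<n$, put the knot of rank $r$ at $y_{(r+e)}$. Space the other $e+1$ knots equally in $(y_{(n-1)},y_{(n)}]$, with the last at $y_{(n)}$. The knots increase strictly and satisfy (2). Take $m$ piecewise linear through them, with right tail of slope one and left tail chosen so that $F(w_1-1)=\varepsilon$.

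If the held-out value is at most $D+e$, then $w_1=y_{(D+e)}=D+e+1$. The held-out value is then at most $w_1-1$, so $U\le\varepsilon$. This happens with probability $(D+e)/N$. $\square$

Lemma 1 involves only one map. It therefore applies to constructions that read their data in order, such as streaming sketches.

**Proposition 5 (The realized budget controls the realized output).** *Let $Y_1,\dots,Y_N$ be exchangeable, ties allowed. Let $F$ be built from $Y_1,\dots,Y_n$ in any way, and suppose it satisfies (2) almost surely, with a budget $\delta$ that may depend on those values. Put $U=F(Y_N)$. On an enlarged probability space there is a uniform variable $V$ on $(0,1)$ with $|U-V|\le\delta$ almost surely. Consequently, for constants $t\ge0$ and $0\le a<b\le1$,*

$$
\sup_{u\in(0,1)}|\Pr\{U\le u\}-u|\le t+\Pr\{\delta>t\}, \tag{4}
$$

$$
\Pr\{a-\delta\le U\le b+\delta\}\ge b-a. \tag{5}
$$

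*Proof.* Order tied values by independent uniform labels, and let $S$ be the rank of $Y_N$. The labeled values are exchangeable and almost surely distinct, so $S$ is uniform on $\{1,\dots,N\}$. With $\theta$ a further independent uniform variable on $(0,1)$, the variable $V=(S-\theta)/N$ is uniform. Since $y_{(S-1)}\le Y_N\le y_{(S)}$, Lemma 1 gives $|U-V|\le\delta$.

On the event $\{\delta\le t\}$, the inequality $V\le u-t$ implies $U\le u$, which implies $V\le u+t$. This gives (4). The event in (5) contains $\{a\le V\le b\}$ up to a null set. $\square$

With fixed $\Delta$ and $e$, take $t=\Delta+e/N$ in (4). The result is Proposition G7 without its distinctness assumption, and the case $\Delta=1/N$, $e=0$ is Proposition G6. The two guarantees for ties in Corollary G9 are the uniformity of $S$ above and the tied case of Proposition 2.

The grammar paper cautions that a data-dependent budget cannot simply be substituted into a fixed-budget bound. Inequality (5) respects that caution, because $\delta$ stays inside the probability. Widening a prediction interval's levels by the realized budget gives valid marginal coverage, with no leave-one-out reconstruction.

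## 5 Where the pieces come from

The problem, the bracketing contract and the leave-one-out formulation belong to the grammar paper. Both steps of our proof also have precedents.

The closest relative of Lemma 1 is in Eck et al. (2023). They interpolate linearly through approximate quantiles at equally spaced levels, and bound the distance to the empirical distribution function by the spacing plus the rank error. Lemma 1 is that bracketing argument on the $(n+1)$-cell scale, with strict inequalities so that it captures the whole cell of a new and possibly tied point.

The variable $V$ is a version of the smoothed conformal p-value (Vovk et al., 2005; Angelopoulos et al., 2024, Theorem 9.3), which is closely related to the distributional transform (Rüschendorf, 2009). Passing from cellwise distances to a Kolmogorov bound is essentially one direction of Niederreiter's formula for one-dimensional discrepancy (Kuipers and Niederreiter, 1974, Chapter 2). Enclosing an exact conformal p-value between computable bounds, as (5) does, is also the idea behind the stable prediction sets of Ndiaye (2022).

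Related calibration bounds cover other settings. Marx et al. (2022, Theorem 1) obtain error $(1+\lambda)/(n+1)$ for independent, identically distributed, absolutely continuous scores, when every order statistic is mapped within $\lambda/(n+1)$ of its nominal level. Tudor et al. (2026) give a finite-sample calibration bound for conformal distributions matched at preselected quantile levels.

Our contribution is to apply the cell comparison slot by slot. Doing so proves the certificate for data-dependent grids and tied data, and lowers its bound to a sharp one.

## 6 Conclusion

Under the bracketing contract, an interpolated conformal map moves the smoothed rank by at most its cell width plus its normalized rank displacement. Under exchangeability, the smoothed rank is uniform. The leave-one-out certificate follows from these two facts, with no separate charge for removing a value or for ties.
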